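\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Shrinkage and erasure by PhaseLift]{Shrinkage and Erasure of the Signal by PhaseLift for Coded Diffraction Patterns with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Wen and Zhang gave an error bound for PhaseLift from $L$ coded diffraction patterns which tends to zero with $L$ when the noise is centered and sub-Gaussian. We determine how far this assumption on the noise can be relaxed. Fix a unit signal $x_0\in\C^n$, take standard bounded random masks with $\log^4n\ll L\le\sqrt n$, and let the noise consist of independent copies of a centered variable $\xi$ whose negative part has finite variance. We prove that least squares over $\{X\succeq0,\ \tr X\le R\}$ is governed, for all $R$ simultaneously, by the root $t$ of
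\[
L\,\E(\xi-Lt)_+=t+\min\{t,R-1\}.
\]
The solution is $(1-t)x_0x_0^*$ if $t$ stays below $1$, and its whole range is orthogonal to $x_0$ if $t$ stays above $1$. Both statements hold up to a small relative error and a fluctuation term, assumed small, which is $O(\sigma/\sqrt L)$ for noise of variance $\sigma^2$. Three lower bounds follow, each valid for every $R$. There is independent symmetric noise $w$ which forces an error of the adversarial order $\|w\|_2/\sqrt{nL}$. A right tail of index $2<q<4$ forces the rate $L^{2/q-1}$, with an explicit sharp constant. For $1<q<2$ and $L\ll n^{q-1}$, fixed noise of arbitrarily small amplitude erases the signal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $x_0\in\C^n$ be an unknown signal, normalized so that $\|x_0\|_2=1$, and let $X_0=x_0x_0^*$. Let $f_1^*,\dots,f_n^*$ be the rows of the discrete Fourier matrix, with entries of modulus one, and let $D_l=\diag(d_l)$, $1\le l\le L$, be known masks. Put $m=nL$ and $a_i=D_lf_k$ for $i=(k,l)$. In the coded diffraction pattern (CDP) model one observes
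\[
y=\A(X_0)+w,\qquad \A(X)=(a_i^*Xa_i)_{i}\in\R^m,
\]
where $w$ is the noise. We study PhaseLift in the form
\begin{equation}\label{eq:ls}
\min_{X\succeq0}\ \|\A(X)-y\|_2\quad\text{subject to}\quad\tr X\le R,
\end{equation}
with $R\in[0,\infty]$. The case $R=\infty$ is least squares over the positive semidefinite cone. The family \eqref{eq:ls} also covers the program
\begin{equation}\label{eq:trace}
\min_{X\succeq0}\ \tr X\quad\text{subject to}\quad\|\A(X)-y\|_2\le\tau .
\end{equation}
Indeed, a solution $\hat X$ of \eqref{eq:trace} solves \eqref{eq:ls} with $R=\tr\hat X$: a competitor with smaller residual could be scaled down slightly, contradicting the minimality of $\tr\hat X$. A statement which holds for all $R$ at once therefore applies to both programs, even if their parameters are chosen with knowledge of $x_0$ and $w$.

This paper concerns the following question.

\emph{When the noise is independent and centered but not sub-Gaussian, what does PhaseLift return, and do additional masks still average the noise out?}

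\subsection{Motivation}
For $L\gtrsim\log^2n$ random masks, Huang, Wen and Zhang \cite[Theorem 1.2]{HWZ} bound the error of \eqref{eq:trace} by a multiple of $(\tau\log n/\sqrt m)^{1/2}$ whenever $\|w\|_2\le\tau$. This was a step toward the bound $\|w\|_2/\sqrt m$ conjectured by Soltanolkotabi \cite{Sol}. Neither bound decreases with $L$ when the noise per measurement is fixed. For centered noise of sub-Gaussian norm $\sigma$, they give the estimate
\begin{equation}\label{eq:hwz}
\|\hat X-X_0\|_F\lesssim\Big(\frac{\sigma\log^2n}{\sqrt L}\Big)^{1/2}
\end{equation}
for \eqref{eq:ls} with $R=1$ \cite[Theorem 1.6]{HWZ}, and they ask whether the rate $\sigma/\sqrt L$ is attainable. Their lower bound $\tau/\sqrt{m\log n}$ for \eqref{eq:trace} uses the noise $w=-\A(X_0)$, which depends on both the signal and the masks \cite[Theorem 1.5]{HWZ}.

These results leave open whether the gain in \eqref{eq:hwz} comes from independence and centering, or from the light tails. In linear regression the risk of least squares depends on the noise only through its variance, and one might expect the same here. The distinction matters in diffraction imaging, where occasional detector events produce large positive errors. We show that the variance does not suffice, and we identify the functional of the noise which replaces it.

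\subsection{Related work}

\subsubsection{Independent measurement vectors}
PhaseLift was analyzed for Gaussian measurements in \cite{CSV,CL}. It was observed in \cite{CSV} that the matrices $a_ia_i^*$ prevent $\A$ from being a restricted isometry into $\ell_2$. The same matrices drive our construction. For heavy-tailed noise, Chen and Ng \cite{ChenNg} analyze a truncated estimator, and Huang, Li and Needell \cite{HLN} obtain the rate $\sqrt{n/m}$ for convex and nonconvex Huber estimators. These are guarantees for modified estimators, and they do not describe the solution of \eqref{eq:ls}.

Related effects are known outside phase retrieval. Heavy tails can slow down nonparametric least squares \cite{HW}. When the entries of a Wigner matrix have tail index below four, its extreme eigenvalues come from its largest entries \cite{ABP}; see also \cite{BY}.

\subsubsection{Coded diffraction patterns}
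Exact recovery of a fixed signal was proved with $O(\log^4n)$ masks in \cite{CLS}, with $O(\log^2n)$ masks in \cite{GKK}, and with $O(\log n)$ masks in \cite{HL}. Cai, Jin, Wu and Xia \cite{CJWX} improved the adversarial bound of \cite{HWZ} to $\tau\log^2n/\sqrt m$ for $L\asymp\log n$. Their main tool is a bound on the norms of row submatrices of the measurement matrix. We need a related bound, for a single random set of rows but with no logarithmic loss.

\subsection{Our contributions}
We use the mask model of \cite{CLS,HWZ}, normalized to unit variance. It includes the octanary masks of \cite{CLS}.

\begin{assumption}\label{as:mask}
The entries of the masks are independent copies of a symmetric complex random variable $d$ with $\E d^2=0$, $\E|d|^2=1$, $\E|d|^4=2$ and $|d|\le M$.
\end{assumption}

\begin{assumption}\label{as:noise}
The entries of $w$ are independent copies of a real integrable random variable $\xi$, and they are independent of the masks. Moreover, $\E\xi=0$ and $\E\min\{\xi,0\}^2<\infty$.
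\end{assumption}

Two quantities describe the error. For $R\in[0,\infty]$, the \emph{shrinkage level} $t_R\ge0$ is the solution of
\begin{equation}\label{eq:level}
\phi(t)=t+\min\{t,R-1\},\qquad\text{where}\quad\phi(t)=L\,\E(\xi-Lt)_+ .
\end{equation}
Since $\phi$ is continuous, nonnegative and nonincreasing, $t_R$ exists and is unique, and it is nonincreasing in $R$. Next, put $V(r)=\E[\xi\min\{\xi,r\}]$ for $r>0$. We call $\eps>0$ a \emph{fluctuation scale} if
\begin{equation}\label{eq:scale}
V(L\eps)\le L\eps^2\qquad\text{and}\qquad V(n\eps)\le n\eps^2/L .
\end{equation}
If $\E\xi^2\le\sigma^2$ and $L\le\sqrt n$, then $\sigma/\sqrt L$ is a fluctuation scale.

Throughout, $\hat X_R$ denotes any solution of \eqref{eq:ls}, and $\Pi_R$ is the orthogonal projection onto its range.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1)$. There are constants $C_0,C_1$, depending only on $\delta$ and $M$, with the following property. Let $n\ge2$, fix a unit vector $x_0\in\C^n$, and suppose that Assumptions \ref{as:mask} and \ref{as:noise} hold with
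\[
C_0\log^4n\le L\le\sqrt n .
\]
Let $\eps\le1/C_0$ be a fluctuation scale. Then, with probability at least $1-\delta$, the following hold for all $R\in[0,\infty]$ and all solutions $\hat X_R$.
\begin{itemize}
\item[(i)] \emph{Lower bound:} $\|\hat X_R-X_0\|_F\ge(1-\delta)\min\{t_R,1\}-C_1\eps$.
\item[(ii)] \emph{Shrinkage:} if $t_R\le1-\delta$, then $\|\hat X_R-(1-t_R)X_0\|_F\le\delta t_R+C_1\eps$.
\item[(iii)] \emph{Erasure:} if $t_R\ge1+\delta$, then $\|\Pi_Rx_0\|_2\le\delta+C_1\eps$.
\end{itemize}
\end{theorem}

\begin{remark}
In case (ii), when $t_R\gg\eps$, the leading error is a loss of amplitude. A user who knows $\|x_0\|_2$ can correct it by rescaling. In case (iii), every vector in the range of $\hat X_R$ is nearly orthogonal to $x_0$, so no combination of its eigenvectors with nonzero eigenvalues approximates the signal.
\end{remark}

\begin{remark}\label{re:four}
Suppose that $\E\xi^4\le\sigma^4$. Then $\phi(t)\le\sigma^4/(L^2t^3)$, so $t_R\le\sigma/\sqrt L$ for $R\ge1$. If $\sigma/\sqrt L$ is below a small constant, part (ii) gives $\|\hat X_R-X_0\|_F\le(1+C_1)\sigma/\sqrt L$. Thus, for i.i.d.\ noise and our range of $L$, the bound \eqref{eq:hwz} can be improved in both its rate and its hypothesis. The next two theorems show where the improvement stops.
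\end{remark}

In these two theorems the masks satisfy Assumption \ref{as:mask} with a fixed $M$, the unit vectors $x_0$ are deterministic but otherwise arbitrary, and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad L/\log^4n\to\infty,\qquad L\le\sqrt n .
\end{equation}
All limits are in probability. The first theorem gives independent symmetric noise which is not averaged out at all.

\begin{theorem}\label{th:example}
Let $0<\sigma\le5$. In Assumption \ref{as:noise}, let $\xi$ take each of the values $\pm L\sigma/\sqrt2$ with probability $L^{-2}$, and let it vanish otherwise, so that $\E\xi^2=\sigma^2$. Under \eqref{eq:regime}, with probability tending to one,
\[
\inf_R\|\hat X_R-X_0\|_F\ge\frac{\|w\|_2}{6\sqrt m}.
\]
If $\sigma=5$, then moreover $\sup_R\|\Pi_Rx_0\|_2\to0$.
\end{theorem}

That distribution depends on $L$. For a fixed distribution with a power tail there are three regimes.

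\begin{theorem}\label{th:power}
Let Assumption \ref{as:noise} hold with a fixed $\xi$ such that $\PP(\xi>r)\sim(\lambda/r)^q$ as $r\to\infty$, where $\lambda>0$ and $1<q<4$. Assume \eqref{eq:regime}.
\begin{itemize}
\item[(a)] If $2<q<4$, then
\[
\frac{\|\hat X_1-X_0\|_F}{L^{2/q-1}}\to\frac{\lambda}{(q-1)^{1/q}},\qquad
\frac{\inf_R\|\hat X_R-X_0\|_F}{L^{2/q-1}}\to\frac{\lambda}{(2q-2)^{1/q}} .
\]
The second limit is attained with $R=\infty$.
\item[(b)] If $q=2$, then $\|\hat X_1-(1-\lambda)X_0\|_F\to0$ when $\lambda<1$, and $\|\Pi_1x_0\|_2\to0$ when $\lambda>1$.
\item[(c)] If $1<q<2$ and $L=o(n^{q-1})$, then $\sup_R\|\Pi_Rx_0\|_2\to0$, however small $\lambda$ is.
\end{itemize}
\end{theorem}

By (a), no lower moment can replace the fourth in Remark \ref{re:four}. Also by (a), imposing the true trace makes the Frobenius error larger, by the factor $2^{1/q}$, than imposing no trace constraint.

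These lower bounds are caused by the squared loss and are not information-theoretic. The following CDP counterpart of the convex estimator of \cite{HLN} shows this. Let $\ell_h$ be the Huber loss, so that $\ell_h(r)=r^2/2$ for $|r|\le h$ and $\ell_h(r)=h|r|-h^2/2$ otherwise.

\begin{proposition}\label{pr:huber}
There is $C_2$, depending only on $\delta$ and $M$, such that the following holds under the hypotheses of Theorem \ref{th:main}. For $h=C_2L\eps$, with probability at least $1-\delta$, every minimizer $\check X$ of $\sum_i\ell_h(y_i-a_i^*Xa_i)$ over $X\succeq0$ satisfies $\|\check X-X_0\|_*\le C_1\eps$.
\end{proposition}

For the noise of Theorem \ref{th:example} with $\sigma=5$, this estimator has error $O(L^{-1/2})$ on the same data from which \eqref{eq:ls} and \eqref{eq:trace} lose the signal.

\subsection{Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\ip{Y,Z}=\tr(YZ)$ for Hermitian $Y,Z$. The matrix $A$ has rows $a_i^*$, and $A_S$ consists of the rows with $i\in S$. We put
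\[
v_i=\frac{a_i}{\|a_i\|_2},\qquad \B(b)=\frac1m\sum_ib_ia_ia_i^*\quad(b\in\R^m),
\]
so that $\ip{\B(b),X}=\ip{b,\A(X)}/m$. The vector of ones is $\mathbf 1$. The letters $C,c$ denote positive constants depending only on $M$, and subscripts such as $\gamma$ or $\delta$ indicate further dependence. Their values may change between occurrences.

\subsection{Organization}
Section \ref{sec:pre} states the probabilistic estimates. In Section \ref{sec:proof} we construct an approximate solution of \eqref{eq:ls} and deduce the main results from it. Section \ref{sec:disc} lists some open questions. The probabilistic estimates are proved in the appendix.

\section{Preliminaries}\label{sec:pre}
In this section and in the appendix, Assumptions \ref{as:mask} and \ref{as:noise} hold and $\log^4n\le L\le\sqrt n$. We use the identities
\begin{equation}\label{eq:id}
\frac1n\sum_ka_{k,l}a_{k,l}^*=D_lD_l^*,\qquad
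\E\big[|a_i^*v|^2a_ia_i^*\big]=I+vv^*\quad(\|v\|_2=1).
\end{equation}
The first is Parseval's identity, and the second follows from the moments of $d$.

\subsection{Estimates for the masks}
The first lemma concerns the direction $x_0$ and the directions $v_i$.

\begin{lemma}\label{le:fixed}
Let $\gamma\in(0,1/10]$ and $n\ge C_\gamma$. With probability at least $1-1/n$:
\begin{itemize}
\item[(a)] $\|\B(\mathbf 1)-I\|\le\gamma$, and $\big|\|a_i\|_2^2-n\big|\le\gamma n$ for all $i$;
\item[(b)] $\|\B(\A(X_0))-I-X_0\|\le\gamma$;
\item[(c)] for all $i$, we have $\max_{j\ne i}|a_j^*v_i|^2\le C\log n$ and
\[
\Big\|\frac1m\sum_{j\ne i}|a_j^*v_i|^2a_ja_j^*-I-v_iv_i^*\Big\|\le\gamma .
\]
\end{itemize}
\end{lemma}

We shall compare $\hat X_R$ with a matrix of high rank, so injectivity on the tangent space at $X_0$ does not suffice. We use the following substitute.

\begin{lemma}\label{le:inj}
Let $\kappa\in(0,1)$ and $n\ge C_\kappa$. There is $K\ge1$, depending only on $\kappa$ and $M$, such that with probability at least $1-3/n$ every Hermitian $G$ satisfies
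\[
\|G\|\le\frac Km\|\A(G)\|_1+\kappa\|G\|_* .
\]
\end{lemma}

\subsection{Estimates for the noise}
Given $\gamma\in(0,1/10]$ and a fluctuation scale $\eps$, define
\begin{equation}\label{eq:split}
s_0=\frac{2\eps}{\gamma^2},\qquad S=\{i:|w_i|>Ls_0/2\},\qquad
b_i=\max\{-Ls_0,\min\{w_i,Ls_0\}\}.
\end{equation}
Thus $S$ is the set of outliers and $b$ is the clipped noise.

\begin{lemma}\label{le:noise}
Suppose that $L\ge C_\gamma\log^4n$. With probability at least $1-4\gamma$:
\begin{itemize}
\item[(a)] $\|A_S\|^2\le(1+10\gamma)n$;
\item[(b)] $\|\B(b)\|\le Cs_0$;
\item[(c)] $\sum_i\min\{w_i,Ls\}^2(1+|a_i^*x_0|^2)\le mLss_0$ for all $s\ge s_0$;
\item[(d)] $\sum_{j\in S\setminus\{i\}}|a_j^*v_i|^4\le4n$ for all $i$;
\item[(e)] $\max_iw_i\le ns_0$, and $\big|\frac1n\sum_i(w_i-Ls)_+-\phi(s)\big|\le s_0$ for all $s\ge0$.
\end{itemize}
\end{lemma}

\section{Proof of Main Results}\label{sec:proof}
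Put $\alpha=\delta^2/16$ and $\kappa=(\alpha/11)^2$, and let $K$ be given by Lemma \ref{le:inj}. The parameter $\gamma\le\kappa$ will be fixed in the proof of Lemma \ref{le:compare}, in terms of $\delta$ and $M$ only. In particular $s_0\le C_\delta\eps$. The constant $C_0$ is chosen last. Taking it large makes $n$ and $L$ large and $\eps$ small. The conclusions of Lemmas \ref{le:fixed}--\ref{le:noise} then hold together with probability at least $1-4\gamma-4/n\ge1-\delta$. We work on this event, which does not depend on $R$.

The idea is that a multiple of $v_iv_i^*$ with trace $c$ raises the $i$th measurement by about $nc$, and a typical measurement by only about $c$. The program can therefore fit positive outliers individually. For $s\ge0$ we fit the part of the noise above the level $Ls$ by
\[
Z_s=\sum_i\frac{(w_i-Ls)_+}{\|a_i\|_2^2}\,v_iv_i^*,\qquad z(s)=\tr Z_s .
\]
With $\beta=\min\{s,1\}$, define a candidate solution, its residual matrix and its multiplier:
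\[
\tilde X_s=(1-\beta)X_0+Z_s,\qquad Y_s=\B(y-\A(\tilde X_s)),\qquad\mu_s=s+\beta-z(s).
\]
The next lemma says that $\tilde X_s$ nearly satisfies the optimality conditions with multiplier $\mu_s$.

\begin{lemma}\label{le:kkt}
Let $s\ge s_0$ and $z(s)\le2s$. Then $Y_s=\mu_sI-N+E$, where
\[
N\succeq0,\qquad Nx_0=(s-\beta)x_0,\qquad\ip{N,\tilde X_s}\le\eta s,\qquad\|E\|\le\eta,
\]
and $\eta=C(\gamma s+s_0/\gamma)$.
\end{lemma}

\begin{proof}
Write $Z=Z_s$, $z=z(s)$, $e_i=(w_i-Ls)_+$ and $c_i=e_i/\|a_i\|_2^2$. The vector $e$ is supported in $S$. Lemmas \ref{le:fixed}(a) and \ref{le:noise}(a),(e) give
\begin{equation}\label{eq:Zop}
\|Z\|\le\|A_S\|^2\max_i\frac{e_i}{\|a_i\|_2^4}\le3s_0 .
\end{equation}
Since $(\A(Z)-e)_j=\sum_{i\ne j}c_i|a_j^*v_i|^2$, Lemma \ref{le:fixed}(c) gives
\[
\|\B(\A(Z)-e)-zI-Z\|\le\gamma z .
\]
Put $g_i=\min\{w_i,Ls\}-b_i$ and $W=\B(g)$. Then $w=b+g+e$, and so
\[
y-\A(\tilde X_s)=b+g+\beta\A(X_0)-(\A(Z)-e).
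\]
Applying $\B$ and using Lemmas \ref{le:fixed}(b) and \ref{le:noise}(b), we obtain
\begin{equation}\label{eq:Ys}
Y_s=W+\beta X_0+(\beta-z)I+E_1,\qquad\|E_1\|\le3\gamma s+Cs_0 .
\end{equation}

The vector $g$ is supported in $S$, with $g_i\le Ls$ and $|g_i|\le|\min\{w_i,Ls\}|$. Put $s'=(1+10\gamma)s$. By Lemma \ref{le:noise}(a),(c),
\begin{equation}\label{eq:W1}
W\preceq s'I,\qquad
\|Wx_0\|_2\le\frac{\|A_S\|}m\Big(\sum_ig_i^2|a_i^*x_0|^2\Big)^{1/2}\le\sqrt{2ss_0}.
\end{equation}
If $e_i>0$, then $g_i=L(s-s_0)$. For such $i$, Cauchy--Schwarz and Lemma \ref{le:noise}(c),(d) give
\begin{equation}\label{eq:W2}
v_i^*Wv_i\ge\frac{g_i\|a_i\|_2^2}m-\frac{\|g\|_2\sqrt{4n}}m\ge(1-\gamma)(s-s_0)-2\sqrt{ss_0}.
\end{equation}

Let $P=I-X_0$ and define
\[
N=(s-\beta)X_0+P(s'I-W)P,\qquad E=E_1+(s'-s)P+(W-PWP).
\]
Then $Y_s=\mu_sI-N+E$ by \eqref{eq:Ys}. Also $N\succeq0$ by \eqref{eq:W1}, and $Nx_0=(s-\beta)x_0$. The bound on $E$ follows from $\|W-PWP\|\le2\|Wx_0\|_2$ and $2\sqrt{ss_0}\le\gamma s+s_0/\gamma$. Finally, $(s-\beta)(1-\beta)=0$ and $N\preceq s'I-PWP$. Hence
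\[
\ip{N,\tilde X_s}=\ip{N,Z}\le\sum_ic_i\big(s'-v_i^*Wv_i+2\|Wx_0\|_2\big)\le Cz(\gamma s+s_0/\gamma)
\]
by \eqref{eq:W1} and \eqref{eq:W2}. Since $z\le2s$, the proof is complete.
\end{proof}

We may assume that $\eta\ge2s_0$. The next lemma turns approximate optimality into an error bound.

\begin{lemma}\label{le:compare}
Let $s\ge s_0$ and $z(s)\le2s$. For $X\succeq0$, put $G=X-\tilde X_s$ and $\rho=\|\A(G)\|_2/\sqrt m$. Suppose that
\begin{equation}\label{eq:basic}
\rho^2\le\ip{Y_s-\mu_sI,G}+2s_0\|G\|_* .
\end{equation}
If $\gamma$ is small enough in terms of $\delta$ and $M$, then each of
\[
\eta,\qquad\rho,\qquad|\tr G|,\qquad\|X-(1-\beta)X_0\|_F
\]
is at most $\alpha s+C_\delta\eps$.
\end{lemma}

\begin{proof}
Since $\ip{N,X}\ge0$, Lemma \ref{le:kkt} and \eqref{eq:basic} give
\begin{equation}\label{eq:rho}
\rho^2\le\eta s+2\eta\|G\|_* .
\end{equation}
We have $\|\A(G)\|_1/m\le\rho$. Lemmas \ref{le:fixed}(a) and \ref{le:inj} therefore imply
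\begin{equation}\label{eq:trop}
\max\{|\tr G|,\|G\|\}\le K\rho+\kappa\|G\|_* .
\end{equation}
The matrix $G+Z_s=X-(1-\beta)X_0$ has at most one negative eigenvalue. The modulus of that eigenvalue is at most $\|G\|$, because $Z_s\succeq0$. Hence
\[
\|G\|_*\le\|G+Z_s\|_*+z(s)\le\tr G+2\|G\|+2z(s).
\]
With \eqref{eq:trop} and $\kappa\le1/6$, this yields $\|G\|_*\le8s+6K\rho$. Substituting in \eqref{eq:rho} gives $\rho^2\le17\eta s+12K\eta\rho$, so
\[
K\rho\le12K^2\eta+K\sqrt{17\eta s}\le\frac{\kappa s}2+\frac{21K^2}\kappa\,\eta .
\]
Recall that $\eta=C\gamma s+C_\gamma\eps$. Fix $\gamma$ so small that the right side is at most $\kappa s+C_\delta\eps$. This bounds $\rho$ and $\eta$ as required. It also gives
\[
\|G\|_*\le9s+C_\delta\eps,\qquad\max\{|\tr G|,\|G\|\}\le10\kappa s+C_\delta\eps .
\]
Using \eqref{eq:Zop}, we conclude that
\[
\|G+Z_s\|_F^2\le\|G+Z_s\|\,\|G+Z_s\|_*\le(10\kappa s+C_\delta\eps)(11s+C_\delta\eps).
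\]
Since $110\kappa\le\alpha^2$, this is at most $(\alpha s+C_\delta\eps)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Fix $R$ and a solution $\hat X=\hat X_R$. Write $t=t_R$ and $\hat Y=\B(y-\A(\hat X))$. First-order optimality states that
\begin{equation}\label{eq:opt}
\ip{\hat Y,\hat X-X}\ge0\qquad\text{for every feasible }X .
\end{equation}
For any $s$, with $G=\hat X-\tilde X_s$ and $\rho=\|\A(G)\|_2/\sqrt m$, we have
\begin{equation}\label{eq:diff}
Y_s-\hat Y=\B(\A(G)),\qquad\rho^2=\ip{Y_s-\hat Y,G}.
\end{equation}

The function $\Psi(s)=s+\min\{s,R-1\}-z(s)$ is continuous, increases with slope at least one, and satisfies $\Psi(0)\le0$. Let $\hat t$ be its zero. Lemmas \ref{le:fixed}(a) and \ref{le:noise}(e) give $|z(t)-\phi(t)|\le2\gamma\phi(t)+2s_0$. Since $\Psi(t)=\phi(t)-z(t)$ and $\phi(t)\le2t$,
\begin{equation}\label{eq:that}
|\hat t-t|\le|\Psi(t)|\le\alpha t+2s_0 .
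\end{equation}

\emph{Proof of (ii).} Take $s=\max\{\hat t,s_0\}$. As $t\le1-\delta$ and $\eps$ is small, \eqref{eq:that} gives $s\le1$, so $\beta=s$. The inequality $\Psi(s)\ge0$ now says that $\mu_s\ge0$ and $\tr\tilde X_s\le R$. In particular $z(s)\le2s$ and $\tilde X_s$ is feasible. By \eqref{eq:opt} and \eqref{eq:diff},
\[
\rho^2\le\ip{Y_s,G}=\ip{Y_s-\mu_sI,G}+\mu_s\tr G .
\]
If $s=\hat t$, then $\mu_s=0$ or $\tr\tilde X_s=R$, and in both cases $\mu_s\tr G\le0$. If $s=s_0$, then $0\le\mu_s\le2s_0$. Thus \eqref{eq:basic} holds. Lemma \ref{le:compare} and \eqref{eq:that} give
\[
\|\hat X-(1-t)X_0\|_F\le\alpha s+|s-t|+C_\delta\eps\le3\alpha t+C_\delta\eps,
\]
which proves (ii).

\emph{Proof of (i) and (iii).} We now choose $s$ to match the multiplier of $\hat X$. Let $\mu=\max\{\lambda_{\max}(\hat Y),0\}$. Applying \eqref{eq:opt} to all $X\succeq0$ with $\tr X\le\tr\hat X$ gives $\ip{\hat Y,\hat X}\ge\mu\tr\hat X$. Since $\mu I-\hat Y\succeq0$, it follows that
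\begin{equation}\label{eq:slack}
\Pi_R(\mu I-\hat Y)=0 .
\end{equation}
The function $s\mapsto\mu_s$ is continuous and increases to infinity, and $\mu_{s_0}\le2s_0$. Let $s\ge s_0$ be minimal with $\mu_s\ge\mu$. Then $0\le\mu_s-\mu\le2s_0$ and $z(s)\le2s$. By \eqref{eq:slack},
\[
\ip{\hat Y-\mu I,G}=\ip{\mu I-\hat Y,\tilde X_s}\ge0 .
\]
Hence \eqref{eq:diff} gives $\rho^2\le\ip{Y_s-\mu I,G}$. This implies \eqref{eq:basic}, so Lemma \ref{le:compare} applies.

We first bound $s$ from below. Besides $z(s)\le2s$, we have
\[
z(s)=\tr\hat X-\tr G-1+\beta\le s+R-1+|\tr G| .
\]
Thus $\Psi(s)\ge-|\tr G|$, and so $\hat t\le s+|\tr G|\le(1+\alpha)s+C_\delta\eps$. By \eqref{eq:that},
\begin{equation}\label{eq:slow}
s\ge(1-2\alpha)t-C_\delta\eps .
\end{equation}

Next, Lemma \ref{le:kkt} and \eqref{eq:diff} give
\[
(\mu I-\hat Y)x_0=(s-\beta)x_0+(\mu-\mu_s)x_0-Ex_0+\B(\A(G))x_0 .
\]
For every unit vector $v$, Cauchy--Schwarz and Lemma \ref{le:fixed}(b) show that
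\[
|v^*\B(\A(G))x_0|\le\rho\,\big(v^*\B(\A(X_0))v\big)^{1/2}\le2\rho .
\]
Applying $\Pi_R$ and using \eqref{eq:slack}, we obtain
\begin{equation}\label{eq:range}
(s-\beta)\|\Pi_Rx_0\|_2\le2s_0+\eta+2\rho\le3\alpha s+C_\delta\eps .
\end{equation}

If $t\ge1+\delta$, then \eqref{eq:slow} gives $s\ge1+\delta/2$, because $\eps$ is small. Then $s/(s-1)\le3/\delta$, and \eqref{eq:range} gives $\|\Pi_Rx_0\|_2\le9\alpha/\delta+C_\delta\eps$. This proves (iii).

For (i), suppose first that $s\le2$. Then $s\le2\beta$, and Lemma \ref{le:compare} and \eqref{eq:slow} give
\[
\|\hat X-X_0\|_F\ge(1-2\alpha)\beta-C_\delta\eps\ge(1-2\alpha)^2\min\{t,1\}-C_\delta\eps .
\]
If $s>2$, then \eqref{eq:range} gives
\[
\|\hat X-X_0\|_F\ge\|(I-\Pi_R)X_0\|_F\ge1-\|\Pi_Rx_0\|_2\ge1-6\alpha-C_\delta\eps .
\]
Since $6\alpha\le\delta$, part (i) follows in both cases. \qed

\subsection{Proof of Theorem \ref{th:example}}
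Here $\phi(t)=(\sigma/\sqrt2-t)_+$, so $t_R\ge t_\infty=\sigma/(3\sqrt2)$ for every $R$. In particular $\min\{t_R,1\}\ge\sigma/5$. Apply Theorem \ref{th:main} with $\eps=\sigma/\sqrt L$ and any fixed $\delta\le1/10$. Part (i) bounds the error from below by $(0.18-o(1))\sigma$. The number of nonzero entries of $w$ is binomial with mean $2n/L\to\infty$, so $\|w\|_2/(\sigma\sqrt m)\to1$. Since $0.18>1/6$ and $\delta$ can be arbitrarily small, the first claim follows. For $\sigma=5$ we have $t_\infty>1.1$, and part (iii) gives the second claim. \qed

\subsection{Proof of Theorem \ref{th:power}}
Integrating the tail gives $\E(\xi-r)_+\sim\lambda^qr^{1-q}/(q-1)$. In the variable $r=Lt$, equation \eqref{eq:level} reads $L^2\E(\xi-r)_+=r$ for $R=1$, and $L^2\E(\xi-r)_+=2r$ for $R=\infty$. Both roots tend to infinity with $L$. Hence
\[
t_1\sim\frac{\lambda L^{2/q-1}}{(q-1)^{1/q}},\qquad t_\infty\sim\frac{\lambda L^{2/q-1}}{(2q-2)^{1/q}} .
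\]

If $2<q<4$, the variance is finite, so we can take $\eps=O(L^{-1/2})=o(t_\infty)$. Also $t_1\to0$. Theorem \ref{th:main}(ii) gives the limits for $R=1$ and $R=\infty$. Part (i) and $t_R\ge t_\infty$ give the lower bound for all other $R$. This proves (a).

If $q<2$, then $V(r)=O(r^{2-q})$ as $r\to\infty$, and if $q=2$, then $V(r)=O(\log r)$. Under the hypotheses of (b) or (c), every fixed $\eps>0$ therefore satisfies \eqref{eq:scale} for large $n$. In case (b) we have $t_1\to\lambda$, and in case (c) we have $t_\infty\to\infty$. The claims follow from Theorem \ref{th:main}(ii),(iii) by taking first $\delta$ and then $\eps$ arbitrarily small. \qed

\subsection{Proof of Proposition \ref{pr:huber}}
Take $h=Ls_0$, so that $\ell_h'(w_i)=b_i$. Put $H=\check X-X_0$, $r_i=a_i^*Ha_i$ and $\bar r=\frac1m\sum_{i\notin S}|r_i|$. The quantity $\ell_h(w_i-r_i)-\ell_h(w_i)+b_ir_i$ is nonnegative by convexity. For $i\notin S$ it is at least $\ell_{h/2}(r_i)$, as one sees by comparing second derivatives in $r_i$. Jensen's inequality, the optimality of $\check X$ and Lemma \ref{le:noise}(b) give
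\[
\tfrac12\bar r\min\{\bar r,h/2\}\le\ell_{h/2}(\bar r)\le\ip{\B(b),H}\le Cs_0\|H\|_* .
\]
As $H$ has at most one negative eigenvalue, $\|H\|_*\le\tr H+2\|H\|$. Lemmas \ref{le:fixed}(a) and \ref{le:inj} then give $\|H\|_*\le6K\|\A(H)\|_1/m$. By Lemma \ref{le:noise}(a), the indices in $S$ contribute at most $2\|H\|_*/L$ to $\|\A(H)\|_1/m$. For large $L$ we conclude that $\|H\|_*\le12K\bar r$, and hence that $\min\{\bar r,Ls_0/2\}\le CKs_0$. For large $L$ this forces $\bar r\le CKs_0$, so $\|H\|_*\le C_\delta\eps$. \qed

\section{Discussions}\label{sec:disc}
PhaseLift fits the part of the noise above a certain level by a matrix of high rank, and it compensates by reducing the signal. Equation \eqref{eq:level} determines that level and the point at which no signal remains. In particular, a bound of the form \eqref{eq:hwz} cannot hold with the standard deviation in place of the sub-Gaussian norm.

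Several questions remain open. First, we need $L\gtrsim\log^4n$, whereas \cite{HWZ} works with $\log^2n$ masks. The fourth power comes from Lemma \ref{le:bvh}, and together with $L\le\sqrt n$ it makes our results asymptotic in nature. Second, when $t_R$ is at most of order $\eps$, Theorem \ref{th:main} gives only an upper bound. It would be interesting to find the error when the two effects are comparable. Third, we have not treated noise whose negative part has infinite variance.

\appendix
\section{Proof of auxiliary lemmas}
The letter $p$ indexes the coordinates of $\C^n$. Besides the scalar inequalities of Hoeffding and Bernstein and the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}, we use three published results.

The first is Talagrand's inequality \cite[Theorem 2.1.13]{Tao}. If $F$ is a convex $1$-Lipschitz function of independent complex variables bounded by $M$, then $\PP(|F-\E F|\ge r)\le Ce^{-cr^2}$.

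The second is decoupling \cite{dlPMS}. Let $(\zeta_j)$ be independent, let $(\zeta_j')$ be an independent copy, and let the functions $F_{jj'}$ take values in a normed space. Then, with an absolute constant $C$,
\[
\PP\Big(\Big\|\sum_{j\ne j'}F_{jj'}(\zeta_j,\zeta_{j'})\Big\|\ge r\Big)\le
C\,\PP\Big(C\Big\|\sum_{j\ne j'}F_{jj'}(\zeta_j,\zeta'_{j'})\Big\|\ge r\Big).
\]

The third is the inequality of Brailovskaya and van Handel \cite[Section 2.3.2]{BvH}, which builds on \cite{BBvH}. Let $X$ be a sum of independent centered $N\times N$ matrices of norm at most $\varrho$. Put
\[
\Sigma(X)=\|\E XX^*\|^{1/2}+\|\E X^*X\|^{1/2},
\]
and suppose that the covariance matrix of the entries of $X$ has norm at most $\theta^2$. Then, with probability at least $1-4Ne^{-r}$,
\[
\|X\|\le\Sigma(X)+C\big(\theta^{1/2}\Sigma(X)^{1/2}\log^{3/4}N+\theta r^{1/2}+\varrho^{1/3}\Sigma(X)^{2/3}r^{2/3}+\varrho r\big).
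\]
We use it in the following form.

\begin{lemma}\label{le:bvh}
Let $n\ge4$ and $X=\sum_j\zeta_jF_j$, where the $\zeta_j$ are independent copies of $d$ or of $\bar d$, and the $F_j$ are deterministic with at most $n^2$ rows and columns. Suppose that $\|\sum_jc_jF_j\|_F\le\theta\|c\|_2$ for all complex vectors $c$. For $\gamma\in(0,1]$, with probability at least $1-n^{-2}$,
\[
\|X\|\le(1+\gamma)\Sigma(X)+C_\gamma\theta\log^2n .
\]
\end{lemma}

\begin{proof}
The covariance has norm at most $\theta^2$, and we may take $\varrho=M\theta$. Pad with zeros so that $N=n^2$, take $r=5\log n$, and apply Young's inequality to the two mixed terms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:fixed}]
By \eqref{eq:id}, $\B(\mathbf 1)$ is diagonal with entries $\frac1L\sum_l|d_l(p)|^2$. Also $\|a_{k,l}\|_2^2=\sum_p|d_l(p)|^2$. Part (a) follows from Hoeffding's inequality and a union bound.

Fix a unit vector $v$ and put $H_l=\frac1n\sum_k|a_{k,l}^*v|^2a_{k,l}a_{k,l}^*$. These matrices are independent. By \eqref{eq:id} they have mean $I+vv^*$, and
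\[
\|H_l\|\le M^2\max_k|a_{k,l}^*v|^2\le M^4n .
\]
By Hoeffding's inequality, $\max_k|a_{k,l}^*v|^2\le C\log n$ outside an event of probability $n^{-8}$. Replacing $H_l$ by zero on that event changes its mean by at most $M^4n^{-7}$. The matrix Hoeffding inequality, applied to the modified matrices, shows that with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:onev}
\max_j|a_j^*v|^2\le C\log n,\qquad
\Big\|\frac1L\sum_l(H_l-I-vv^*)\Big\|\le\frac{C\log^{3/2}n}{\sqrt L}\le\frac C{\sqrt{\log n}} .
\end{equation}
Taking $v=x_0$ proves (b).

For (c), let $i=(k,l)$ and condition on $d_l$. Then \eqref{eq:onev} applies to $v=v_i$ and the other $L-1$ masks. For $k'\ne k$, the orthogonality of $f_k$ and $f_{k'}$ gives
\[
a_{k',l}^*a_{k,l}=\sum_p(|d_l(p)|^2-1)\overline{f_{k'}(p)}f_k(p).
\]
By Hoeffding's inequality, all these sums have modulus at most $C\sqrt{n\log n}$ with probability at least $1-n^{-5}$. Together with (a), this gives $|a_{k',l}^*v_i|^2\le C\log n$. By \eqref{eq:id}, the $l$th mask then contributes at most $C\log n/L$ in norm to the sum in (c). A union bound over $i$ completes the proof.
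\end{proof}

For Lemma \ref{le:inj} we need a uniform law of large numbers. Its proof exposes the coordinates in order of decreasing size, an idea used by Cherapanamjeri and Nelson \cite{CN} for Hadamard transforms with Gaussian diagonals.

\begin{lemma}\label{le:ulln}
Let $F:\C^2\to\R$ be smooth with compact support, and put $\Phi(u,v)=\frac1m\sum_iF(a_i^*u,a_i^*v)$. For $n\ge C$, with probability at least $1-1/n$,
\[
\sup_{\|u\|_2,\|v\|_2\le1}|\Phi(u,v)-\E\Phi(u,v)|\le\frac{C_F}{\sqrt{\log n}} .
\]
\end{lemma}

\begin{proof}
Adding a large multiple of $(1+\|z\|_2^2)^{1/2}$ makes $F(z)$ convex. So $F$ is a difference of two convex functions whose derivatives of orders one, two and three are bounded. It suffices to treat one such function, with failure probability $1/(2n)$.

Let $U$ be the matrix with columns $u,v$ and rows $U_p\in\C^2$. Parseval's identity gives
\begin{equation}\label{eq:pars}
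\frac1m\sum_i\|a_i^*U\|_2^2=\frac1L\sum_{l,p}|d_l(p)|^2\|U_p\|_2^2 .
\end{equation}
Hence $\Phi$ and $\E\Phi$ are $C_F$-Lipschitz in $U$ for the Frobenius norm. We round the real and imaginary parts of the entries toward zero to multiples of $1/n$. This costs $C_F/\sqrt n$ and preserves $\|U\|_F^2\le2$.

Order the rows by decreasing norm and put $r=\lceil\log n\rceil$. Let $I_0$ consist of the first $r$ indices and $I_j$ of the next $2^{j-1}r$, for $1\le j\le J$. The last block may be shorter, and $J\le C\log n$. Then $\|U_p\|_2^2\le4/(2^jr)$ for $p\in I_j$ and $j\ge1$. With independent standard complex Gaussians $g_p$, define
\[
\Phi_j=\frac1m\sum_i\E_gF\Big(\sum_{p\in I_0\cup\dots\cup I_j}\overline{a_i(p)}\,U_p+\sum_{p\notin I_0\cup\dots\cup I_j}g_pU_p\Big).
\]
Thus $\Phi_J=\Phi$. Let $\E_j$ denote expectation over the variables $d_l(p)$ with $p\in I_j$.

As a function of these variables, $\Phi_j$ is convex. By \eqref{eq:pars}, applied to a difference of masks, its Lipschitz constant is at most $C_FL^{-1/2}\max_{p\in I_j}\|U_p\|_2$. Moreover, $\Phi_j-\E_j\Phi_j$ depends on $U$ only through the positions and values of the first $2^jr$ rows, and through the $2\times2$ matrix $\sum U_p^*U_p$ formed from the remaining rows. These data take at most $n^{C2^jr}$ values. We apply Talagrand's inequality conditionally on the other mask entries and take a union bound. With probability at least $1-1/(2n)$, for all $j$ and all rounded $U$,
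\[
|\Phi_j-\E_j\Phi_j|\le C_F\max_{p\in I_j}\|U_p\|_2\sqrt{\frac{2^jr\log n}L}.
\]
The sum of these bounds over $0\le j\le J$ is at most $C_F\log^{3/2}n/\sqrt L\le C_F/\sqrt{\log n}$.

Since $\E d=\E d^2=0$ and $\E|d|^2=1$, the variables $\overline{a_i(p)}$ and $g_p$ have the same mean and the same real covariance. Replacing them one at a time and expanding $F$ to third order gives
\[
|\E_j\Phi_j-\Phi_{j-1}|\le C_F\sum_{p\in I_j}\|U_p\|_2^3\quad(j\ge1),\qquad
|\E_0\Phi_0-\E\Phi|\le C_F\sum_{p\notin I_0}\|U_p\|_2^3 .
\]
Finally, $\sum_{p\notin I_0}\|U_p\|_2^3\le2\sqrt{2/r}$. Summing the estimates along the chain $\Phi_J,\E_J\Phi_J,\Phi_{J-1},\dots,\Phi_0,\E_0\Phi_0,\E\Phi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:inj}]
For unit vectors $v$, the variables $a_i^*v$ have eighth moments bounded by $C$. So there is a smooth compactly supported $\chi_1$, depending only on $\kappa$ and $M$, such that $0\le\chi_1(z)\le|z|^2$ and $|a_i^*v|^2-\chi_1(a_i^*v)$ has $L^2$ norm at most $\kappa/8$. By \eqref{eq:id} and Cauchy--Schwarz,
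\begin{equation}\label{eq:chi}
\big|\E[\chi_1(a_i^*v)|a_i^*u|^2]-1-|u^*v|^2\big|\le\kappa/4
\end{equation}
for all unit $u,v$. Put $K=1+\sup\chi_1$. In the same way, choose $\chi_2$ with $0\le\chi_2(z)\le|z|^2$ and $\E[|a_i^*u|^2-\chi_2(a_i^*u)]\le\kappa/(16K)$.

Apply Lemma \ref{le:ulln} to $\chi_2(z_1)\chi_1(z_2)$. Apply it also, with $v=0$, to $\chi_2(z_1)$ times a cutoff in $z_2$ which equals one at the origin. Use Lemma \ref{le:fixed}(a) with $\gamma=\kappa/(32K)$. For large $n$, the last two estimates give
\[
\frac1m\sum_i\big(|a_i^*u|^2-\chi_2(a_i^*u)\big)\le\frac\kappa{8K}\qquad\text{for all unit }u .
\]
Consequently, replacing $|a_i^*u|^2$ by $\chi_2(a_i^*u)$ changes $\frac1m\sum_i\chi_1(a_i^*v)|a_i^*u|^2$ by at most $\kappa/8$, and changes its mean by at most $\kappa/16$. By the first application of Lemma \ref{le:ulln} and \eqref{eq:chi}, this average is within $\kappa/2$ of $1+|u^*v|^2$, uniformly in $u$ and $v$.

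For every unit $v$, the vector with entries $c_i=\chi_1(a_i^*v)-1$ therefore satisfies $\|c\|_\infty\le K$ and $\|\B(c)-vv^*\|\le\kappa$. Hence
\[
|v^*Gv|\le|\ip{\B(c),G}|+\kappa\|G\|_*\le\frac Km\|\A(G)\|_1+\kappa\|G\|_* .
\]
Take the supremum over $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:noise}]
Put $\omega_i=w_i\min\{w_i,L\eps\}\ge0$. By \eqref{eq:scale}, $\E\omega_i\le L\eps^2$. For $s\ge\eps$ we have
\begin{equation}\label{eq:omega}
\min\{w_i,Ls\}^2\le(s/\eps)\,\omega_i .
\end{equation}
Also $|w_i|\le\omega_i/(L\eps)$ whenever $|w_i|>L\eps$. Together with $\E w_i=0$, these facts give
\[
\PP(i\in S)\le\gamma^2/L,\qquad|b_i|\le Ls_0,\qquad\E b_i^2\le Ls_0^2,\qquad|\E b_i|\le s_0 .
\]
Let $S_l=\{k:(k,l)\in S\}$ and $T_l=\frac1n\sum_kb_{k,l}f_kf_k^*$. By Bernstein's inequality, outside an event of probability $Cn^3e^{-c\gamma^2n/L}\le1/n$,
\begin{equation}\label{eq:permask}
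|S_l|\le\frac{2\gamma^2n}L,\qquad\frac1n\sum_kb_{k,l}^2\le2Ls_0^2,\qquad\max_{p,p'}|T_l(p,p')|\le2s_0
\end{equation}
for all $l$. In (a) and (b) we condition on a noise vector satisfying \eqref{eq:permask}.

(a) The matrix $X=A_S/\sqrt n$ is linear in the variables $\overline{d_l(p)}$. Its coefficient matrices have disjoint supports and squared Frobenius norms $|S_l|/n\le2\gamma^2/L$. Also $\E XX^*=I$ and $\E X^*X=(|S|/n)I\preceq2\gamma^2I$. Lemma \ref{le:bvh} gives
\[
\|X\|\le(1+\gamma)(1+\sqrt2\gamma)+\frac{C_\gamma\log^2n}{\sqrt L}\le1+4\gamma,
\]
which implies (a).

(b) We have $L\B(b)=\sum_lD_lT_lD_l^*$. By \eqref{eq:permask}, the diagonal part of this matrix has norm at most $2M^2Ls_0$. For the off-diagonal part we use decoupling. Deleting the diagonal of a matrix at most doubles its norm. It is therefore enough to prove that
\[
X=\sum_lD_lT_lD_l'^*
\]
satisfies $\|X\|\le CLs_0$ with probability at least $1-C/n$. Here the $D'_l$ are an independent copy of the masks, with measurement matrix $A'$. We apply Lemma \ref{le:bvh} three times, with its parameter equal to $1$, and use $\log^2n\le\sqrt L$.

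First let $B=\diag(b)A'/\sqrt n$. Then $\E BB^*=\diag(b)^2$ and $\E B^*B=(\|b\|_2^2/n)I$, and we may take $\theta=\sqrt{2L}\,s_0$. Hence $\|B\|\le CLs_0$.

Next let $Q_p$ be the $L\times n$ matrix whose $(l,p')$ entry is $T_l(p,p')\overline{d_l'(p')}$. Its entries are independent. Each row of $T_l$ has squared norm $\frac1n\sum_kb_{k,l}^2$, so \eqref{eq:permask} gives $\Sigma(Q_p)\le4\sqrt L\,s_0$, and we may take $\theta=2s_0$. Hence $\|Q_p\|\le C\sqrt L\,s_0$ for all $p$, with probability at least $1-1/n$.

Finally condition on the $D_l'$. The $p$th row of $X$ is $(d_1(p),\dots,d_L(p))Q_p$, so we may take $\theta=\max_p\|Q_p\|$. Moreover,
\[
\E XX^*=\diag\big(\|Q_p\|_F^2\big)\preceq2M^2L^2s_0^2I,\qquad\E X^*X=\sum_lD_l'T_l^2D_l'^*=B^*B .
\]
Thus $\|X\|\le CLs_0+C\sqrt L\,s_0\log^2n\le CLs_0$.

(c) By Markov's inequality, $\sum_i\omega_i(1+|a_i^*x_0|^2)\le2mL\eps^2/\gamma$ with probability at least $1-\gamma$. Now use \eqref{eq:omega} and $2\eps/\gamma\le s_0$.

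(d) Condition on masks satisfying Lemma \ref{le:fixed}(c). For fixed $i$, the numbers $|a_j^*v_i|^4$ with $j\ne i$ are at most $C\log^2n$, and their sum is at most $3m$. Their sum over the random set $S$ has mean at most $3n$. By Hoeffding's inequality it exceeds $4n$ with probability at most $\exp(-cn/(L\log^4n))$. Since $L\le\sqrt n$, a union bound over $i$ costs at most $1/n$.

(e) Put $\zeta_i=w_i\mathbf 1_{\{0<w_i\le n\eps\}}$ and $\zeta_i'=w_i\mathbf 1_{\{w_i>n\eps\}}$. The second condition in \eqref{eq:scale} gives
\[
\E\sum_i\zeta_i^2\le n^2\eps^2,\qquad\E\sum_i\zeta_i'\le n\eps .
\]
In particular $\E\max_i(w_i)_+\le2n\eps$. For $s\ge0$ we have $(w_i-Ls)_+=(\zeta_i-Ls)_++(\zeta_i'-Ls)_+$. The terms with $\zeta_i'$ contribute at most $2n\eps$ to
\[
\Delta=\E\sup_{s\ge0}\Big|\sum_i(w_i-Ls)_+-n\phi(s)\Big| .
\]
For the other terms, symmetrize with independent signs $\epsilon_i$, at the cost of a factor two. Condition on $\zeta$ and list its positive entries in decreasing order. The ratios $(\zeta_i-Ls)_+/\zeta_i$ are then nonincreasing in $i$ and lie in $[0,1]$. Summation by parts gives
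\[
\sup_{s\ge0}\Big|\sum_i\epsilon_i(\zeta_i-Ls)_+\Big|\le\max_j\Big|\sum_{i\le j}\epsilon_i\zeta_i\Big| .
\]
By Doob's inequality, the right side has conditional mean at most $2\|\zeta\|_2$. Hence $\Delta\le6n\eps$. Since $6\eps/\gamma\le s_0$, two applications of Markov's inequality prove (e) with probability at least $1-2\gamma$.

The total probability of failure is at most $3\gamma+C/n\le4\gamma$.
\end{proof}

\end{document}
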